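\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Norm}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
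\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The exact law for multi-sub-fractional Brownian motion]
      {An elementary proof of the exact law of the\\
       maximum likelihood estimators for drifted\\
       multi-sub-fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear trend is observed at $N$ times through a sum of independent sub-fractional
Brownian motions with known Hurst indices and one unknown scale. Al-Harby, Mliki and
Al-Ohali showed that the maximum likelihood estimators of the trend and of the squared
scale are independent, with Gaussian and scaled chi-square laws. The only step specific
to the model is the invertibility of the covariance matrix, which they deduce from the
strong local nondeterminism of two-sided fractional Brownian motion. We deduce it from
the fact that $|u|^{2H}$ is not twice differentiable at the origin. One orthonormal
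basis then yields the estimators and their joint law together. The proof is
self-contained and covers all Hurst indices in $(0,1)$ and arbitrary distinct positive
observation times. We also recover optimality, strong consistency and asymptotic
normality, and determine the exact order of the variance of the drift estimator.
\end{abstract}

\maketitle

\section{Introduction}

For $H\in(0,1)$, the sub-fractional Brownian motion $S^{H}$ of Bojdecki, Gorostiza and
Talarczyk \cite{BGT04} is the centred Gaussian process on $[0,\infty)$ whose covariance is
\begin{equation}\label{eq:cov}
  R_H(s,t)=s^{2H}+t^{2H}-\tfrac12(s+t)^{2H}-\tfrac12|s-t|^{2H}.
\end{equation}
At $H=\frac12$ it is Brownian motion; for any other index its increments are not
stationary. Sums of independent processes of this kind, with different indices, are
studied by Shokrollahi, Sottinen and Zili \cite{SSZ26}.

Maximum likelihood estimation of a linear drift and a scale from discrete data was
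treated by Hu, Nualart, Xiao and Zhang \cite{HNXZ11} for fractional noise, and by Kuang
and Liu \cite{KL15} for one sub-fractional component. Al-Harby, Mliki and Al-Ohali
\cite{AMA26} allow any finite number of components with a common scale. Their main
result, \cite[Thm.~3.5]{AMA26}, gives the joint law of the two estimators at every sample
size. The purpose of this paper is to prove that result, with everything on which it
depends, by simpler means.

The proof in \cite{AMA26} has two parts. The first shows that the covariance matrix is
invertible. It writes $S^H$ as the even part of a two-sided fractional Brownian motion,
passes from the $N$ observation times to the $2N$ points $\pm t_i$, and applies Pitt's
theorem on strong local nondeterminism \cite{Pit78}. The second part maximises the
likelihood, whitens the data by a matrix square root, rewrites the estimators through a
projection and applies Cochran's theorem. Al-Harby and Mliki
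\cite[Prop.~2.4 and Rem.~2.5]{AM26} shorten the second part by quoting the theory of the
Gaussian linear model, but in the sub-fractional case this presupposes the first. There
are other routes to invertibility. One can invoke the local nondeterminism of $S^H$
itself \cite[Rem.~2.6]{AMA26}, or combine the Fourier representation of $R_H$
\cite{DZ04,Dzh25} with the linear independence of cosines. Each route starts by
establishing a representation of the process or an estimate for it.

We need neither. A linear relation among $S^H(t_1),\dots,S^H(t_N)$ gives the same
relation among the functions $R_H(t_i,\cdot)$, and this is impossible because on
$(0,\infty)$ the $i$th function is singular at $t_i$ and nowhere else.

The ingredients are old. That a kernel matrix is invertible exactly when the
corresponding sections of the kernel are linearly independent is standard
\cite[Sec.~4.6.2]{MA15}, and telling functions apart by the location of their
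singularities is a familiar device for splines and radial basis functions. The basis used
in Section \ref{se:mle} is the canonical form of the linear model \cite[Sec.~7.1]{LR05},
taken directly in the covariance inner product. What we add to the proof is the
observation that the first two facts settle its only non-classical step. We have not seen
them used for this purpose in the literature on these models.

\subsection*{The sampling scheme and the results}
The process
\begin{equation}\label{eq:model}
  Y(t)=\mu t+\beta\sum_{r=1}^{m}S^{H_r}(t),\qquad t\ge0,
\end{equation}
is observed at times $0<t_1<\dots<t_N$. The setting of \cite{AMA26} is the case $t_k=kh$.
Lemma \ref{le:nondeg} proves invertibility, and Theorem \ref{th:main} gives the estimators
and their joint law. These two short arguments are the whole proof. They use no
probability beyond the density of a Gaussian vector and the independence of uncorrelated
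jointly Gaussian variables.

The remainder of the paper is not needed for that proof. Corollaries \ref{co:opt} and
\ref{co:ci} derive the optimality statements and the exact intervals and tests of
\cite{AMA26}, and Theorem \ref{th:limit} derives the limit theorems. Proposition
\ref{pr:var} sharpens the variance bound of that paper and supplies the matching lower
bound asked for in \cite[Rem.~4.4]{AMA26}.

\section{The model and its covariance}\label{se:model}

\subsection{Assumptions and notation}

\begin{assumption}\label{as:main}
In \eqref{eq:model}, $S^{H_1},\dots,S^{H_m}$ are independent sub-fractional Brownian
motions. The integers $m\ge1$ and $N\ge2$, the indices $H_r\in(0,1)$ and the times
$0<t_1<\dots<t_N$ are known. The unknown parameters are $\mu\in\R$ and $\beta>0$.
\end{assumption}

Put
\[
  \bY=\bigl(Y(t_i)\bigr)_{i\le N},\qquad \btau=(t_i)_{i\le N},\qquad
  \Sigma_H=\bigl(R_H(t_i,t_j)\bigr)_{i,j\le N},\qquad
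  \Sigma=\sum_{r=1}^m\Sigma_{H_r},
\]
all vectors being columns. Independence of the components gives
$\bY\sim\Norm(\mu\btau,\beta^2\Sigma)$.

\subsection{Nondegeneracy}

\begin{lemma}\label{le:nondeg}
For every $H\in(0,1)$ the matrix $\Sigma_H$ is positive definite. Hence so is $\Sigma$.
\end{lemma}

\begin{proof}
Let $\bx\in\R^N$ and $V=\sum_ix_iS^H(t_i)$, so that $\bx^\top\Sigma_H\bx=\E[V^2]\ge0$. If
this is zero, then $V=0$ almost surely, and
\[
  \sum_{i=1}^Nx_iR_H(t_i,t)=\E\bigl[VS^H(t)\bigr]=0\qquad\text{for all }t>0 .
\]
Fix $k$ and expand the left side by \eqref{eq:cov}. Every term other than
$-\frac12x_k|t-t_k|^{2H}$ is smooth near $t=t_k$, so that term is smooth there too. Since
$0<2H<2$, the function $|u|^{2H}$ is not twice differentiable at $0$. Therefore $x_k=0$.
\end{proof}

\subsection{The likelihood}
By the lemma, $\kappa_N=\btau^\top\Sigma^{-1}\btau$ is defined and positive, and $\bY$
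has a density. At a candidate value $(u,b)\in\R\times(0,\infty)$ of $(\mu,\beta^2)$, the
log-likelihood $\ell$ satisfies
\begin{equation}\label{eq:lik}
  -2\ell(u,b)=\log\det(2\pi\Sigma)+N\log b
  +\frac1b\,(\bY-u\btau)^\top\Sigma^{-1}(\bY-u\btau).
\end{equation}

\section{The estimators and their joint law}\label{se:mle}

\subsection{The main theorem}
The following statement contains Theorems 3.1 and 3.5 of \cite{AMA26}.

\begin{theorem}\label{th:main}
Under Assumption \ref{as:main}, the likelihood almost surely has exactly one maximiser,
namely
\begin{equation}\label{eq:mle}
  \widehat\mu=\frac{\btau^\top\Sigma^{-1}\bY}{\kappa_N},\qquad
  \widehat\beta^{\,2}=\frac1N\Bigl[\bY^\top\Sigma^{-1}\bY
      -\frac{(\btau^\top\Sigma^{-1}\bY)^2}{\kappa_N}\Bigr].
\end{equation}
These two estimators are independent, and
\[
  \widehat\mu\sim\Norm(\mu,\beta^2/\kappa_N),\qquad
  N\widehat\beta^{\,2}/\beta^2\sim\chi^2_{N-1}.
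\]
\end{theorem}

\begin{proof}
By Lemma \ref{le:nondeg}, $\langle\bx,\by\rangle=\bx^\top\Sigma\by$ is an inner product
on $\R^N$. Extend the unit vector $\ba_1=\Sigma^{-1}\btau/\sqrt{\kappa_N}$ to an
orthonormal basis $\ba_1,\dots,\ba_N$, and put $Z_k=\ba_k^\top\bY$. We have
$\Cov(Z_j,Z_k)=\beta^2\langle\ba_j,\ba_k\rangle$ and
$\ba_k^\top\btau=\sqrt{\kappa_N}\,\langle\ba_k,\ba_1\rangle$. So the $Z_k$ are
independent, with
\begin{equation}\label{eq:Z}
  Z_1\sim\Norm(\mu\sqrt{\kappa_N},\beta^2),\qquad Z_2,\dots,Z_N\sim\Norm(0,\beta^2).
\end{equation}
The vector $\Sigma^{-1}(\bY-u\btau)$ has coordinates $\ba_k^\top(\bY-u\btau)$ in this
basis, so its squared norm is
\begin{equation}\label{eq:pyth}
  (\bY-u\btau)^\top\Sigma^{-1}(\bY-u\btau)=(Z_1-u\sqrt{\kappa_N})^2+Q,
  \qquad Q=Z_2^2+\dots+Z_N^2 .
\end{equation}
Here $Q>0$ almost surely, because $N\ge2$. To minimise \eqref{eq:lik} one must therefore
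make the square vanish and then minimise $N\log b+Q/b$. The unique solution is
\begin{equation}\label{eq:short}
  \widehat\mu=Z_1/\sqrt{\kappa_N},\qquad \widehat\beta^{\,2}=Q/N .
\end{equation}
This is \eqref{eq:mle}, by the definition of $Z_1$ and by \eqref{eq:pyth} at $u=0$. The
laws and the independence are read off from \eqref{eq:Z}.
\end{proof}

\subsection{Optimality}
The next two corollaries follow from the theorem by the same textbook results as in
\cite{AMA26}. Write $\widetilde\beta^{\,2}=Q/(N-1)$ and
$c_N=\sqrt{2/N}\,\Gamma(N/2)/\Gamma((N-1)/2)$. The moments of the chi-square law give
$\E\widetilde\beta^{\,2}=\beta^2$, $\Var\widetilde\beta^{\,2}=2\beta^4/(N-1)$ and
$\E\widehat\beta=c_N\beta$.

\begin{corollary}\label{co:opt}
The pair $(\widehat\mu,\widehat\beta^{\,2})$ is complete and sufficient, and
$\widehat\mu$, $\widetilde\beta^{\,2}$, $\widehat\beta/c_N$ have uniformly minimum
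variance among the unbiased estimators of $\mu$, $\beta^2$, $\beta$ respectively. The
Fisher information for $(\mu,\beta^2)$ is $\diag\bigl(\kappa_N/\beta^2,N/(2\beta^4)\bigr)$.
The Cram\'er--Rao bound for $\mu$ is attained by $\widehat\mu$, and the bound for
$\beta^2$ is not attained by any unbiased estimator.
\end{corollary}

\begin{proof}
By \eqref{eq:lik} and \eqref{eq:pyth} the model is an exponential family with statistic
$(Z_1,Z_1^2+Q)$, a one-to-one function of $(\widehat\mu,\widehat\beta^{\,2})$. The natural
parameter $(\mu\sqrt{\kappa_N}/\beta^2,-1/(2\beta^2))$ fills an open set, which makes the
statistic complete as well as sufficient \cite[Thm.~1.6.22]{LC98}. By the
Lehmann--Scheff\'e theorem \cite[Thm.~2.1.11]{LC98}, a square-integrable function of such
a statistic has minimum variance among the unbiased estimators of its mean.

With $\xi=Z_1-\mu\sqrt{\kappa_N}$, the two scores are $\sqrt{\kappa_N}\,\xi/\beta^2$ and
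$(\xi^2+Q-N\beta^2)/(2\beta^4)$. By \eqref{eq:Z} they are uncorrelated and have the stated
variances. The Cram\'er--Rao bounds are thus $\beta^2/\kappa_N=\Var\widehat\mu$ and
$2\beta^4/N<\Var\widetilde\beta^{\,2}$.
\end{proof}

\subsection{Exact intervals and tests}

\begin{corollary}\label{co:ci}
We have $\sqrt{\kappa_N}(\widehat\mu-\mu)/\widetilde\beta\sim t_{N-1}$, the Student law.
For $\gamma\in(0,1)$, with a second subscript denoting a quantile, the intervals
\[
  \widehat\mu\pm t_{N-1,1-\gamma/2}\,\frac{\widetilde\beta}{\sqrt{\kappa_N}}
  \qquad\text{and}\qquad
  \Bigl[\frac{N\widehat\beta^{\,2}}{\chi^2_{N-1,1-\gamma/2}},\,
        \frac{N\widehat\beta^{\,2}}{\chi^2_{N-1,\gamma/2}}\Bigr]
\]
cover $\mu$ and $\beta^2$ respectively with probability exactly $1-\gamma$. Rejecting a
hypothesised value that lies outside its interval is a test of size $\gamma$, and for
$\mu$ this test is uniformly most powerful unbiased.
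\end{corollary}

\begin{proof}
All but the last assertion follow from Theorem \ref{th:main} and the definition of the
Student law. An orthogonal matrix with first column $N^{-1/2}(1,\dots,1)^\top$ maps
$(Z_1,\dots,Z_N)^\top$ to an independent sample from
$\Norm(\mu\sqrt{\kappa_N/N},\beta^2)$. Our test becomes the two-sided Student test for the
mean of that sample, which is uniformly most powerful unbiased \cite[Sec.~5.2]{LR05}.
\end{proof}

\section{Behaviour in large samples}\label{se:asymp}

We now fix an infinite sequence $0<t_1<t_2<\cdots$. Let $\widehat\mu_N$ and
$\widehat\beta^{\,2}_N$ be the estimators computed from the first $N$ observations, and
let $v_N=\Var\widehat\mu_N=\beta^2/\kappa_N$. If $\ba^\top\btau=1$, then \eqref{eq:mle}
gives the Gauss--Markov identities
\begin{equation}\label{eq:gm}
  \Cov(\ba^\top\bY,\widehat\mu_N)=\frac{\beta^2\ba^\top\btau}{\kappa_N}=v_N,\qquad
  \Var(\ba^\top\bY)-v_N=\Var(\ba^\top\bY-\widehat\mu_N)\ge0 .
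\end{equation}

\subsection{A two-sided variance bound}
For $H\in(0,1)$ define the finite positive constants
\[
  J_H=\int_0^\infty\frac{1-\cos u}{u^{1+2H}}\,du,\qquad
  d_H=\frac{J_{1/2}^2}{J_H\,J_{1-H}\,(2-2^{1-2H})} .
\]

\begin{proposition}\label{pr:var}
Under Assumption \ref{as:main},
\[
  \beta^2\sum_{r=1}^md_{H_r}\,t_N^{2H_r-2}\ \le\ v_N\ \le\
  \beta^2\sum_{r=1}^m\bigl(2-2^{2H_r-1}\bigr)\,t_N^{2H_r-2}.
\]
In particular, if $t_N\to\infty$ then $v_N$ has exact order $t_N^{2\max_rH_r-2}$.
\end{proposition}

\begin{proof}
The right side is the variance of $Y(t_N)/t_N$, so the upper bound is a case of
\eqref{eq:gm}.

For the lower bound put $\varphi_t(u)=1-\cos tu$. A change of variable gives
$\int_0^\infty\varphi_t\,u^{-1-2H}du=J_H|t|^{2H}$, and
$\varphi_s\varphi_t=\varphi_s+\varphi_t-\frac12\varphi_{s+t}-\frac12\varphi_{s-t}$.
Hence, for every $H\in(0,1)$,
\begin{equation}\label{eq:fourier}
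  J_HR_H(s,t)=\int_0^\infty\varphi_s\varphi_t\,\frac{du}{u^{1+2H}} .
\end{equation}
Write $\widehat\mu_N=\ba^\top\bY$ and $P=\sum_ia_i\varphi_{t_i}$. Since
$R_{1/2}(s,t)=\min(s,t)$, we have $\sum_ia_iR_{1/2}(t_i,t_N)=\ba^\top\btau=1$. Apply
\eqref{eq:fourier} at the three indices $\frac12$, $H$ and $1-H$, together with the
Cauchy--Schwarz inequality:
\begin{align*}
  J_{1/2}^2=\Bigl(\int_0^\infty P\varphi_{t_N}\frac{du}{u^{2}}\Bigr)^2
  &\le\int_0^\infty P^2\frac{du}{u^{1+2H}}\int_0^\infty\varphi_{t_N}^2\frac{du}{u^{3-2H}}\\
  &=J_H\,\ba^\top\Sigma_H\ba\cdot J_{1-H}\,(2-2^{1-2H})\,t_N^{2-2H}.
\end{align*}
Thus $\ba^\top\Sigma_H\ba\ge d_Ht_N^{2H-2}$, and
$v_N=\beta^2\sum_r\ba^\top\Sigma_{H_r}\ba$ completes the proof.
\end{proof}

\begin{remark}
The upper constant is less than $2$, and less than $1$ when $H_r>\frac12$; the
corresponding constants in \cite[(4.2)]{AMA26} are $9$ and $\frac92$. The comparison with
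$Y(t_N)/t_N$ is a known device, recorded for fractional noise in \cite[Rem.~2.6]{AM26}.
Formula \eqref{eq:fourier} is the Fourier representation mentioned in the introduction;
see \cite{DZ04} and \cite[(1.3) and Ex.~2.7]{Dzh25}. We use it only for the lower bound,
on which nothing else here depends.
\end{remark}

\subsection{Strong consistency and asymptotic normality}
The drift estimator is Gaussian at every $N$, so a central limit theorem is needed only
for the scale.

\begin{theorem}\label{th:limit}
Let Assumption \ref{as:main} hold for every $N\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The sequence $(\widehat\mu_N-\mu)_{N\ge2}$ has the law of $(W(v_N))_{N\ge2}$, where
      $W$ is a standard Brownian motion. If $t_N\to\infty$, then $\widehat\mu_N\to\mu$
      almost surely and in mean square.
\item $\widehat\beta^{\,2}_N\to\beta^2$ almost surely, and
      $\sqrt{N/2}\,(\widehat\beta^{\,2}_N/\beta^2-1)$ converges in law to $\Norm(0,1)$.
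\end{enumerate}
\end{theorem}

\begin{proof}
For $n\le N$ the estimator $\widehat\mu_n$ has the form $\ba^\top\bY$ with
$\ba^\top\btau=1$, so \eqref{eq:gm} gives
$\Cov(\widehat\mu_n,\widehat\mu_N)=v_N=\min(v_n,v_N)$. This identifies the law of the
Gaussian sequence in (i). If $t_N\to\infty$, then $v_N\to0$ by the upper bound in
Proposition \ref{pr:var}, and $W(v_N)\to0$ almost surely by continuity of $W$.

In the proof of Theorem \ref{th:main}, the vectors $\ba_2,\dots,\ba_N$ may be any
orthonormal basis of the hyperplane $\{\ba:\ba^\top\btau=0\}$. When an observation is
added, appending a zero coordinate to these vectors leaves them orthonormal, places them
in the new hyperplane and does not change $Z_2,\dots,Z_N$. One more vector completes the
new basis. By induction there is a single sequence $Z_2,Z_3,\dots$ of independent
$\Norm(0,\beta^2)$ variables such that
\[
  N\widehat\beta^{\,2}_N=Z_2^2+\dots+Z_N^2\qquad\text{for all }N\ge2 .
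\]
Part (ii) now follows from the strong law of large numbers and the central limit theorem.
\end{proof}

\begin{remark}
The passage through $W$ in (i) is that of \cite[Cor.~4.8]{AMA26}. The nested variables in
(ii) are the recursive residuals of regression theory \cite{BDE75}. They replace the
hypercontractivity and Borel--Cantelli argument of \cite[Thm.~4.6]{AMA26}.
\end{remark}

\section{Concluding remarks}

The exact law rests on one feature of the covariance \eqref{eq:cov}: on $(0,\infty)^2$ it
is singular on the diagonal and smooth elsewhere. The proof of Lemma \ref{le:nondeg} is
qualitative. Unlike local nondeterminism it gives no lower bound on conditional
variances, and the likelihood theory requires none.

The same proof applies to any centred Gaussian process whose covariance on $(0,\infty)^2$
is a smooth function plus $c|t-s|^p$, where $c\ne0$ and $p>0$ is not an even integer,
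because $|u|^p$ is then not smooth at $0$. This covers the higher-order components
proposed in \cite[Sec.~6]{AMA26}. Indeed, for $H\in(n-1,n)$ the covariance of $n$th-order
fractional Brownian motion is a nonzero multiple of $|t-s|^{2H}$ plus a linear combination
of the functions $(t/s)^j|s|^{2H}$ and $(s/t)^j|t|^{2H}$, $0\le j<n$ \cite{PHBIB01}. The
covariance of its even part therefore has the required form with $p=2H$, and Lemma
\ref{le:nondeg} and all of Section \ref{se:mle} hold for such components. As in
\cite{AMA26}, the indices must be known and the scale must be common to the components.

\end{document}
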